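# SPLICED DP-MUON: RANK-FREE PRIVATE STATIONARITY VIA ONE MOMENTUM PER SPECTRAL BAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We sharpen the nuclear-norm stationarity guarantee of differentially private Muon. Existing bounds for an $r\times n$ block use one momentum parameter for all singular directions. Their privacy cost is therefore proportional to $r^2L$, where $L$ is the operator–nuclear smoothness constant. We keep one momentum buffer for each dyadic band of singular values and merge the buffers by low-rank corrections, leaving the privacy accounting unchanged. This replaces $r^2L$ by $(\sum_jL_j^{1/3})^3$, where $L_j$ controls the $j$-th singular value of gradient changes. The tuned bound is never worse than the known one, up to a universal constant, and can save a factor $r^2$ in iterations or $r$ in samples. When $L_j\lesssim j^{-\theta}$ for any $\theta>1$, the guarantee at a fixed privacy budget does not depend on $r$. For $1<\theta<3$ and $N$ records, the rate is $\big(\sqrt{n\log(1/\delta)}/(N\varepsilon)\big)^{(\theta-1)/(\theta+1)}$. At large rank we prove that this rate is optimal, up to constants, among all $(\varepsilon,\delta)$-private algorithms.

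## 1 INTRODUCTION

Differentially private (DP) training usually releases clipped gradient averages with Gaussian noise (Abadi et al., 2016). DP-Muon (Anonymous, 2026) passes these releases to Muon (Jordan et al., 2024), which orthogonalizes a momentum matrix by Newton–Schulz iteration. For an $r\times n$ block with $r\le n$, Theorem 4.1 of that paper bounds the average nuclear norm of the gradient by a constant times

$$
\chi_q\left[\frac{D}{\eta T}+L\eta+\sqrt r\,b_T+\sqrt r\,v_C\,\Gamma_T(\beta)+\frac{L\eta\beta}{1-\beta}\right],
\qquad v_C^2=\frac{C^2}{B}+rn\nu^2 . \tag{1}
$$

Here $\chi_q\ge1$ is a trajectory-dependent Newton–Schulz factor, $b_T$ is a clipping residual, and $\nu$ is the privacy-noise scale. Sections 2 and 4 define the remaining notation. If no gradient is clipped, tuning (1) at a fixed budget gives

$$
\chi_q\,(LD)^{1/4}(ry)^{1/2},\qquad y:=\frac{C\sqrt{n\log(1/\delta)}}{N\varepsilon}. \tag{2}
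$$

Later work keeps this dependence on $r$. Gaponov et al. (2026) treat active clipping more sharply for exact orthogonalization, and their calibrated rate is (2) without $\chi_q$. Variance reduction improves the Euclidean exponent to $2/3$ when each loss is smooth (Arora et al., 2023), but depends on all $rn$ coordinates. Without privacy, Peng et al. (2026) obtain rank-free bounds for Muon in the weaker Frobenius norm. Spectral decay is known to reduce the dimension dependence of private convex learning (Li et al., 2022; Ma et al., 2022). We know of no such result for nonconvex nuclear-norm stationarity.

The last two terms of (1) often come from different parts of the spectrum. A few directions change quickly and need a short averaging window. The many remaining directions carry most of the noise and need a long one. We give each band its own window, without knowing which subspace the band occupies.

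**Our contributions.** First, we introduce the *splice* of several matrix estimates and prove that each band of its error is charged to a single estimate. Second, we prove a bandwise version of (1) without $\chi_q$, for a Newton–Schulz depth logarithmic in the rank. Third, we derive the following fixed-budget rates when $L_j=j^{-\theta}$ and $C=D=1$. The assumption behind (1) guarantees $\theta=1$.

| Decay | Bound (2) | This paper | Lower bound, all DP algorithms |
|---|---|---|---|
| $1<\theta<3$ | $(ry)^{1/2}$ | $\min\{r^{(3-\theta)/4}y^{1/2},\ y^{\frac{\theta-1}{\theta+1}}\}$ | $\min\{ry,\ y^{\frac{\theta-1}{\theta+1}}\}$ |
| $\theta>3$ | $(ry)^{1/2}$ | $y^{1/2}$ | $\min\{ry,\ y^{\frac{\theta-1}{\theta+1}}\}$ |

Finally, we prove the lower bound in the last column, and we show that the windows can be chosen without knowing the $L_j$.

Several ingredients have precedents. Lucas et al. (2019) and Pagliardini et al. (2025) combine several momenta linearly. Mohaghegh Dolatabadi et al. (2026) analyze rank-truncated Muon in a Ky Fan norm. Expansions into pieces of dyadic rank are classical (Pietsch, 1981). Our window selection follows Goldenshluger & Lepski (2011). Our lower bound combines fingerprinting (Dwork et al., 2015; Steinke & Ullman, 2016) with the reduction from mean estimation used by Arora et al. (2023).

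**Organization.** Section 2 gives the algorithm and its privacy guarantee. Section 3 states the splicing inequality. Sections 4 and 5 contain the upper and lower bounds. Proofs are in the appendices.

## 2 SPLICED DP-MUON

**Setting and release.** Let $f=N^{-1}\sum_i\ell(\cdot\,;z_i)$ be a differentiable objective on $\mathbb R^{r\times n}$, with $r\le n$ and other parameters fixed. Let $D>0$ satisfy $D\ge f(W_0)-\inf f$, and put $g_t=\nabla f(W_{t-1})$. Each record enters the lot $\mathcal B_t$ independently with probability $\gamma$, and $B=\gamma N$. Let $H_t^{(i)}$ be the block coordinates of the full gradient $\mathbf G_t^{(i)}$ after clipping to Euclidean norm $C$. The release is that of DP-Muon:

$$
\widetilde G_t=\frac1B\sum_{i\in\mathcal B_t}H_t^{(i)}+Z_t,\qquad Z_t\sim\mathcal N(0,\nu^2I),\qquad \nu=\frac{\sigma C}{B}>0. \tag{3}
$$

**Matrix notation.** Write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values, padded with zeros. The Ky Fan norm is $\|X\|_{(R)}=\sum_{j\le R}s_j(X)$. Let $\Pi_jX$ be the singular value decomposition truncated to rank $j$, and let

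$$
e_j(X):=\|X-\Pi_jX\|_{\rm op}=s_{j+1}(X).
$$

We use the standard inequalities

$$
e_{i+j}(X+Y)\le e_i(X)+e_j(Y),\qquad s_j(X)\le\min\{\|X\|_F/\sqrt j,\ \|X\|_*/j\}. \tag{4}
$$

The Newton–Schulz map $Q$ starts from $Y=X/\|X\|_F$ and applies $Y\leftarrow p_\kappa(YY^\top)Y$ a total of $q$ times. Here $p_\kappa$ is the degree-$\kappa$ Taylor polynomial of $\lambda^{-1/2}$ at $1$, with $\kappa\ge1$, and $Q(0)=0$.

**The splice.** Fix a power of two $R<2r$ and let $J=\{1,2,4,\dots,R\}$. Given matrices $(M^{(j)})_{j\in J}$, set

$$
S^{(R)}=M^{(R)},\qquad S^{(j)}=S^{(2j)}+\Pi_{9j}\big(M^{(j)}-S^{(2j)}\big)\quad(j=R/2,\dots,2,1).
$$

Their splice is $S^{(1)}$.

### 2.1 Algorithm

**Algorithm 1** Spliced DP-Muon

**Require:** stepsize $\eta$, momenta $\beta_j\in[0,1)$ for $j\in J$, and depth $q$ with $(\kappa+1)^q\ge R^2$.

For $t=1,\dots,T$:

1. Form the release (3).
2. Update the normalized buffers $M_t^{(j)}=\sum_{l\le t}w_{t,l}(\beta_j)\widetilde G_l$, where $w_{t,l}(\beta)=\beta^{t-l}/\sum_{k=0}^{t-1}\beta^k$.
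3. Let $S_t$ be their splice.
4. Set $O_t=Q(\Pi_RS_t)$ and $W_t=W_{t-1}-\eta O_t$.

Return $\widehat W$, chosen uniformly from $W_0,\dots,W_{T-1}$.

With equal momenta and $R\ge r$, this is DP-Muon with its normalization regularizer set to zero.

### 2.2 Privacy Guarantee

Steps 2–4 see the data only through (3). By post-processing, every privacy certificate for $T$ adaptive sampled Gaussian releases applies to Algorithm 1, exactly as it does to DP-Muon.

## 3 SPLICING: BANDWISE ERROR CONTROL

**Theorem 3.1** (Splicing inequality)**.** *For all matrices $G$ and $(M^{(j)})_{j\in J}$,*

$$
\|S^{(1)}-G\|_{(R)}\le48\sum_{j\in J}j\;e_{3(j-1)}\big(M^{(j)}-G\big).
$$

The bound ignores the $3(j-1)$ largest singular values of the error of $M^{(j)}$. A long-window buffer may therefore be arbitrarily stale in a few directions, because the shorter windows repair them. The inequality is deterministic, so it applies along an adaptive trajectory. Appendix A gives the proof.

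## 4 STATIONARITY BOUNDS FOR SPLICED DP-MUON

As in (1), assume $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$. Call a positive nonincreasing sequence $(L_j)_{j\ge1}$ a *profile* of $f$ if

$$
s_j\Big(\sum_lw_l\big[\nabla f(Y_l)-\nabla f(X)\big]\Big)\le L_j\sum_lw_l\|Y_l-X\|_{\rm op} \tag{5}
$$

for all $j$, all $X$, and all finite families of points $Y_l$ and weights $w_l\ge0$. Having a profile is no additional assumption, since $L_j=L/j$ is always one by (4). Conversely, any profile permits $L=\sum_{j\le r}L_j$.

**Hidden layers.** Let $f(W)=N^{-1}\sum_i\phi_i(Wa_i)$, where each $\nabla\phi_i$ is $1$-Lipschitz. Put $A=N^{-1/2}[a_1,\dots,a_N]$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=AA^\top$. The matrix in (5) has the form $\Xi A^\top$ with

$$
\|\Xi\|_F\le\sqrt{\operatorname{tr}\Sigma}\,\sum_lw_l\|Y_l-X\|_{\rm op}.
$$

Since $s_{2j-1}(\Xi A^\top)\le s_j(\Xi)s_j(A)$, condition (5) holds with $L_{2j-1}=L_{2j}=\sqrt{\lambda_j\operatorname{tr}\Sigma/j}$. Thus every summable power law $\lambda_j\lesssim j^{-a}$, $a>1$, gives $L_j\lesssim j^{-\theta}$ with $\theta=(1+a)/2>1$.

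**Finite horizon.** Define

$$
b_T=\sup_{t\le T}\mathbb E\,\frac1N\sum_i\big(\|\mathbf G_t^{(i)}\|_2-C\big)_+,\qquad
\Gamma_T(\beta)=\frac1T\sum_{t\le T}\Big(\sum_{l\le t}w_{t,l}(\beta)^2\Big)^{1/2},
$$

$$
v_j=2\nu\sqrt n+C\sqrt{\frac{1-\gamma}{jB}},\qquad
\mathcal T_R=\mathbf 1\{R<r\}\sum_{R/2<j\le r}\sqrt{L_j/j}.
$$

Sums run over all integers unless they are restricted to $J$.

**Theorem 4.1** (Finite-horizon stationarity)**.** *For any profile and any $T\ge1$, let*

$$
\mathcal E=\sum_{j\in J}\left[\sqrt j\,b_T+jv_j\Gamma_T(\beta_j)+\frac{jL_j\eta\beta_j}{1-\beta_j}\right],\qquad
\mathcal U=\frac{2D}{\eta T}+L\eta+144\,\mathcal E .
$$

*Then Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\le\mathcal U+3\,\mathcal T_R\sqrt{\eta T\,\mathcal U}. \tag{6}
$$

Noise and lag can now be balanced separately in each band. Let $b$ be an a priori upper bound on $b_T$, and define

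$$
\Phi_R=\Big(\frac DT\Big)^{1/4}\Big(\sum_{j\le R}(L_jv_j^2)^{1/3}\Big)^{3/4}+\sqrt{\frac{LD}{T}}+\frac{Rv_R}{\sqrt T}+\sqrt R\,b+\mathcal T_R\sqrt D .
$$

**Corollary 4.2** (Cube-root bound)**.** *Let $\alpha\ge\Phi_R$, $\eta=D/(\alpha T)$, and $1-\beta_j=\min\{1,(\eta L_j/v_j)^{2/3}\}$. Then $\mathbb E\|\nabla f(\widehat W)\|_*\le c\,\alpha$ for a universal constant $c$.*

**Comparison with DP-Muon.** For $L_j=L/j$ and $R\ge r$,

$$
\Phi_R\lesssim\Big(\frac{LDrv_C^2}{T}\Big)^{1/4}+\sqrt{\frac{LD}T}+\frac{\sqrt r\,v_C}{\sqrt T}+\sqrt r\,b .
$$

Take the same residual $b$ in (1). For every $\eta$ and $\beta$, expression (1) is at least a constant times this right-hand side. This follows from $\Gamma_T(\beta)^2\ge\max\{1/T,(1-\beta)/2\}$ and the AM–GM inequality. Hence Corollary 4.2 is never worse than (1), up to a constant.

For a general profile, the leading privacy term in the iteration complexity changes as follows:

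$$
\frac{Dn\nu^2}{\alpha^4}\,r^2L\quad\longrightarrow\quad\frac{Dn\nu^2}{\alpha^4}\Big(\sum_{j\le r}L_j^{1/3}\Big)^3 .
$$

The sampling term improves too. When $L_j=j^{-\theta}$ with $\theta\ne2$, its rank factor is $r^{(2-\theta)_+}$ in place of $r$.

**Fixed privacy budget.** For the profile $L_j=\Lambda j^{-\theta}$, with $y$ as in (2), put

$$
R_*=\big(\sqrt{\Lambda D}/y\big)^{2/(\theta+1)} .
$$

**Corollary 4.3** (Rank-free rate)**.** *Let $\theta>1$, $\varepsilon\le1$, $\delta\le1/e$, and $y\le\sqrt{\Lambda D}$. Suppose all per-example gradients have norm at most $C$. With suitable parameters and $T=\lceil\Lambda D/y^2\rceil$ full-batch steps, Algorithm 1 is $(\varepsilon,\delta)$-DP and*

$$
\mathbb E\|\nabla f(\widehat W)\|_*\le c_\theta\,(\Lambda D)^{1/4}y^{1/2}\min\{r,R_*\}^{(3-\theta)_+/4}, \tag{7}
$$

*with an extra factor $\log^{3/4}(2R_*)$ if $\theta=3$. For $1<\theta<3$, the right-hand side is at most*

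$$
c_\theta\,yR_*=c_\theta\,(\Lambda D)^{\frac1{\theta+1}}\,y^{\frac{\theta-1}{\theta+1}} .
$$

Rank truncation alone does not give this exponent. With equal momenta and $\Lambda=D=1$, tuning (6) yields $(Ry)^{1/2}+R^{(1-\theta)/2}$. Its minimum over $R$ is of order $y^{(\theta-1)/(2\theta)}$, which is worse for every $\theta>1$.

The next two results remove, separately, the need to know the profile and the averaging in (5).

**Theorem 4.4** (Unknown profile)**.** *Suppose $\gamma=1$, no gradient is clipped, and $\log T\le n$. There is a post-processing of (3) that is given $D$ and a target $\alpha$, but no smoothness information, and has the following property. If $\alpha\ge\Phi_{R'}$ for some profile of $f$ and some power of two $R'<2r$, then $\mathbb E\|\nabla f(\widehat W)\|_*\le c\,\alpha$ for a universal constant $c$.*

**Proposition 4.5** (Two-point profiles)**.** *For $\theta\ne3$, a variant of Algorithm 1 attains Corollary 4.3 when (5) is weakened to*

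$$
s_j\big(\nabla f(Y)-\nabla f(X)\big)\le\Lambda j^{-\theta}\|Y-X\|_{\rm op}\qquad\text{for all }j,X,Y.
$$

**Several blocks.** Theorem 4.1 and Corollary 4.2 also cover $p$ coupled blocks, regarded as one block-diagonal matrix. Let $r$ be the total rank and $n$ the longest side of any block. Truncation and $Q$ preserve the block structure, and operator–nuclear duality holds within it. The only change is that $2\sqrt n$ in $v_j$ becomes $2\sqrt n+\sqrt{2\log p}$, by Gaussian concentration.

## 5 A MATCHING LOWER BOUND

**Theorem 5.1** (Lower bound for all private algorithms)**.** *Let $\theta\ge1$, $\varepsilon\le1$, $N\ge576$, $0<\delta\le N^{-2}$, $n\ge144\log(1/\delta)$, and $y\le\sqrt{\Lambda D}\le C$. There is a loss that is convex, has gradients of Frobenius norm at most $C$, and has profile $\Lambda j^{-\theta}$ for every record, such that the following holds. For every $(\varepsilon,\delta)$-DP algorithm, some dataset of size $N$ satisfies $f(0)-\inf f\le D$ and*

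$$
\mathbb E\|\nabla f(\widehat W)\|_*\ge c\,y\min\{r,R_*\},
$$

*where $c>0$ is universal. The loss is also operator–nuclear smooth with constant $\Lambda$.*

Under these conditions, for $1<\theta<3$ and $r\ge R_*$, the minimax rate is therefore

$$
\Theta_\theta\!\left((\Lambda D)^{\frac1{\theta+1}}\Big(\frac{C\sqrt{n\log(1/\delta)}}{N\varepsilon}\Big)^{\frac{\theta-1}{\theta+1}}\right).
$$

For square blocks and $\Lambda=D=C=1$, this regime is $n^{1/2}\le N\varepsilon/\sqrt{\log(1/\delta)}\le n^{1+\theta/2}$. In it, neither convexity nor per-example smoothness improves the rate.

At $\theta=1$ the lower bound is of order $\min\{ry,\sqrt{\Lambda D}\}$. So operator–nuclear smoothness alone admits no rank-free bound that vanishes with $y$, and the condition $\theta>1$ in Corollary 4.3 is sharp.

## 6 CONCLUSION AND FUTURE DIRECTIONS

Giving each spectral band its own momentum refines the DP-Muon guarantee at no privacy cost. The refinement removes the rank for every decay exponent above one, and it is minimax optimal at large rank for exponents between one and three.

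The gain depends on the objective: for the worst profile $L/j$ we recover the known tuned rate and do not improve it. Our upper and lower bounds differ when $\theta>3$ or $r\ll R_*$, and by a logarithmic factor at $\theta=3$. The algorithm needs $O(\log R)$ truncated decompositions per step, and we have not tested it empirically. It would also be useful to combine splicing with the finer clipping analysis of Gaponov et al. (2026).

## A PROOF OF THEOREM 3.1

Put $u_j=e_{3(j-1)}(M^{(j)}-G)$ and $\rho_j=\|S^{(j)}-M^{(j)}\|_{\rm op}$, so that $\rho_R=0$. For $j\in J$ with $j<R$, the recursion gives $\rho_j=e_{9j}(M^{(j)}-S^{(2j)})$. Write

$$
M^{(j)}-S^{(2j)}=(M^{(j)}-G)-(M^{(2j)}-G)+(M^{(2j)}-S^{(2j)}).
$$

Since $3(j-1)+3(2j-1)\le9j$, inequality (4) gives $\rho_j\le u_j+u_{2j}+\rho_{2j}$. Downward induction yields

$$
u_j+\rho_j\le2\sum_{i\in J,\ i\ge j}u_i .
$$

The matrix $S^{(1)}-S^{(j)}$ is a sum of corrections of total rank at most $9(1+2+\dots+j/2)=9(j-1)$. Apply (4) to

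$$
S^{(1)}-G=(S^{(1)}-S^{(j)})+(S^{(j)}-M^{(j)})+(M^{(j)}-G).
$$

This gives $e_{12(j-1)}(S^{(1)}-G)\le u_j+\rho_j$, which bounds the $12j$ singular values with indices in $(12(j-1),\,12(2j-1)]$. As $j$ ranges over $J$, these intervals cover $1,\dots,R$. Therefore

$$
\|S^{(1)}-G\|_{(R)}\le24\sum_{i\in J}u_i\sum_{j\in J,\ j\le i}j\le48\sum_{i\in J}i\,u_i.\qquad\square
$$

## B PROOFS OF THE STATIONARITY BOUNDS

We use two published facts.

- A standard Gaussian $r\times n$ matrix $Z$ satisfies $\mathbb E\|Z\|_{\rm op}\le2\sqrt n$ and $\mathbb P(\|Z\|_{\rm op}>2\sqrt n+u)\le e^{-u^2/2}$ for $u\ge0$ (Davidson & Szarek, 2001).
- The map $Q$ preserves singular vectors. It sends each normalized singular value $x\in[0,1]$ to $\varphi(x)\in[0,1]$, where $\varphi(0)=0$ and $1-\varphi(x)^2\le(1-x^2)^{(\kappa+1)^q}$ (Kim & Oh, 2026; see also Anonymous, 2026, Appendix C.3).

### B.1 Alignment and the spectral tail

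**Lemma B.1.** *For all $S$ and $G$, the matrix $O=Q(\Pi_RS)$ satisfies $\|O\|_{\rm op}\le1$ and*

$$
\langle G,O\rangle\ge\tfrac12\|G\|_{(R)}-\tfrac32\|S-G\|_{(R)}.
$$

*Proof.* Since $(\kappa+1)^q\ge R^2$, we have $x(1-\varphi(x))\le xe^{-R^2x^2}\le1/(2R)$. The matrix $X=\Pi_RS$ has at most $R$ nonzero singular values, so

$$
\langle S,O\rangle=\langle X,Q(X)\rangle\ge\|X\|_*-\tfrac12\|X\|_F\ge\tfrac12\|S\|_{(R)} .
$$

The matrix $O$ has rank at most $R$ and operator norm at most one. Von Neumann's trace inequality then gives $|\langle S-G,O\rangle|\le\|S-G\|_{(R)}$. Finish with $\|S\|_{(R)}\ge\|G\|_{(R)}-\|S-G\|_{(R)}$. $\square$

**Lemma B.2.** *Let $\Delta=f(X)-\inf f$. Then $s_{2j-1}(\nabla f(X))\le2\sqrt{L_j\Delta/j}$ for every $j$, and*

$$
\|\nabla f(X)\|_*\le\|\nabla f(X)\|_{(R)}+4\,\mathcal T_R\sqrt\Delta .
$$

*Proof.* We use the penalization of Ekeland (1974). For $\lambda>0$, the function $f(\cdot)+\lambda\|\cdot-X\|_{\rm op}$ is continuous and coercive, so it has a minimizer $Y$. Comparison with $X$ gives $\|Y-X\|_{\rm op}\le\Delta/\lambda$. First-order optimality gives $\|\nabla f(Y)\|_*\le\lambda$. By (4) and the one-term case of (5),

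$$
s_{2j-1}(\nabla f(X))\le s_j\big(\nabla f(X)-\nabla f(Y)\big)+s_j(\nabla f(Y))\le\frac{L_j\Delta}{\lambda}+\frac\lambda j .
$$

Take the infimum over $\lambda$. The second claim is trivial if $R\ge r$. Otherwise, each index in $(R,r]$ equals $2j-1$ or $2j$ for some $j\in(R/2,r]$, and we sum the first claim. $\square$

### B.2 Descent from bandwise errors

**Lemma B.3.** *Run steps 3–4 of Algorithm 1 with arbitrary random inputs $M_t^{(j)}$, and put $u_{t,j}=e_{3(j-1)}(M_t^{(j)}-g_t)$. Then (6) holds with $\mathcal E$ replaced by any upper bound on $T^{-1}\sum_t\sum_{j\in J}j\,\mathbb Eu_{t,j}$.*

*Proof.* Smoothness, Lemma B.1 and Theorem 3.1 give

$$
f(W_t)\le f(W_{t-1})-\frac\eta2\|g_t\|_{(R)}+72\eta\sum_{j\in J}j\,u_{t,j}+\frac{L\eta^2}2 .
$$

Summing and taking expectations, for every $0\le k\le T$,

$$
\mathbb E[f(W_k)-\inf f]+\frac\eta2\sum_{t\le k}\mathbb E\|g_t\|_{(R)}\le D+72\eta T\mathcal E+\frac{L\eta^2T}{2}=\frac{\eta T\,\mathcal U}2 .
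$$

So the average Ky Fan norm is at most $\mathcal U$, and each expected gap is at most $\eta T\mathcal U/2$. Apply Lemma B.2 and Jensen's inequality, using $4/\sqrt2\le3$. $\square$

### B.3 Proof of Theorem 4.1

Decompose $\widetilde G_t=g_t+h_t+\xi_t+Z_t$, where

$$
h_t=\frac1N\sum_iH_t^{(i)}-g_t,\qquad \xi_t=\frac1B\sum_i\big(\mathbf 1\{i\in\mathcal B_t\}-\gamma\big)H_t^{(i)}.
$$

Clipping moves a gradient by $(\|\mathbf G_t^{(i)}\|_2-C)_+$, so $\mathbb E\|h_t\|_F\le b_T$. The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|_F^2\le(1-\gamma)C^2/B$.

Fix $t$ and $j$. Write $w_l=w_{t,l}(\beta_j)$ and $\omega^2=\sum_lw_l^2$. By (4),

$$
u_{t,j}\le s_j\Big(\sum_lw_l(g_l-g_t)\Big)+\frac1{\sqrt j}\Big\|\sum_lw_l(h_l+\xi_l)\Big\|_F+\Big\|\sum_lw_lZ_l\Big\|_{\rm op}.
$$

We bound the three terms in order.

- Each step has operator norm at most $\eta$. By (5), the first term is at most $L_j\eta\sum_lw_l(t-l)\le L_j\eta\beta_j/(1-\beta_j)$.
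- By orthogonality of martingale differences, the second term has mean at most $j^{-1/2}\big(b_T+\omega C\sqrt{(1-\gamma)/B}\big)$.
- The weights are deterministic, so the last matrix has independent $\mathcal N(0,\nu^2\omega^2)$ entries. Its operator norm has mean at most $2\nu\omega\sqrt n$.

Multiply by $j$, sum over $J$, average over $t$, and apply Lemma B.3. $\square$

### B.4 Proof of Corollary 4.2

Let $\tau=1/(1-\beta)$. Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$,

$$
\sum_lw_{t,l}^2\le\max_lw_{t,l}=\frac1{\tau(1-\beta^t)}\le\frac1\tau+\frac1t,
\qquad\text{so}\qquad \Gamma_T(\beta)\le\frac1{\sqrt\tau}+\frac2{\sqrt T}. \tag{8}
$$

Our choice is $\tau_j=\max\{1,(v_j/(\eta L_j))^{2/3}\}$. Both $v_j/\sqrt{\tau_j}$ and $L_j\eta(\tau_j-1)$ are at most $(\eta L_jv_j^2)^{1/3}$. Hence

$$
\mathcal E\le\sum_{j\in J}\Big[\sqrt j\,b+2j(\eta L_jv_j^2)^{1/3}+\frac{2jv_j}{\sqrt T}\Big]. \tag{9}
$$

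The first and third summands grow by a factor of at least $\sqrt2$ when $j$ doubles. Their sums are therefore $O(\sqrt R\,b+Rv_R/\sqrt T)=O(\alpha)$.

For nonnegative nonincreasing $a_j$, we have $\sum_{j\in J}ja_j\le2\sum_{j\le R}a_j$. So the middle sum is at most

$$
4\Big(\frac{D}{\alpha T}\Big)^{1/3}\sum_{j\le R}(L_jv_j^2)^{1/3}\le4\alpha .
$$

Also $D/(\eta T)=\alpha$ and $L\eta\le\alpha$. Thus $\mathcal U=O(\alpha)$ and $\eta T\mathcal U=O(D)$, and the right-hand side of (6) is $O(\alpha)$. $\square$

### B.5 Proof of Corollary 4.3

Take $\gamma=1$ and $\sigma=2\sqrt{T\log(1/\delta)}/\varepsilon$, with public normalization $B=N$ and add/remove adjacency. The transcript is $\rho$-zCDP with $\rho=T/(2\sigma^2)$, and hence $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). The first parameter is at most $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$.

Now $b=0$ and $v_j/\sqrt T=4y$, and we may take $L=\Lambda\sum_{j\ge1}j^{-\theta}$. Let $R$ be the least power of two that is at least $\min\{r,R_*\}$. The remaining terms of $\Phi_R$ are bounded as follows.

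- We have $\sqrt{LD/T}=O_\theta(y)$ and $Rv_R/\sqrt T=4Ry$.
- If $R<r$, then $R\ge R_*$. So $\mathcal T_R\sqrt D=O_\theta(\sqrt{\Lambda D}\,R^{(1-\theta)/2})=O_\theta(Ry)$.
- The first term is $2(\Lambda D)^{1/4}y^{1/2}\big(\sum_{j\le R}j^{-\theta/3}\big)^{3/4}$, which has the order claimed in (7).

Finally, $R\le2R_*$ implies $Ry=O_\theta\big((\Lambda D)^{1/4}y^{1/2}R^{(3-\theta)/4}\big)$. Apply Corollary 4.2 with $\alpha=\Phi_R$. $\square$

## C UNKNOWN PROFILES AND TWO-POINT PROFILES

In this appendix, $v_j=v:=2\nu\sqrt n$ for all $j$, and there is no clipping or sampling error.

### C.1 Proof of Theorem 4.4

**Cutoff and stepsize.** Set $\eta=D/(\alpha T)$. Let $R<2r$ be the largest power of two with $Rv/\sqrt T\le\alpha$. The hypothesis ensures that $R$ exists and that $R\ge R'$.

We claim $\Phi_R=O(\alpha)$. Since $\mathcal T_R\le\mathcal T_{R'}$, only the first term needs checking, and only when $R>R'$. In that case $R'\le R/2<r$. Monotonicity and Hölder's inequality give

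$$
\sum_{j\le R}L_j^{1/3}\le2\sum_{j\le R'}L_j^{1/3}+2\sum_{R'<j\le R/2}(L_j/j)^{1/3}j^{1/3}
\le2\sum_{j\le R'}L_j^{1/3}+2(R\,\mathcal T_{R'})^{2/3}.
$$

The last summand contributes $O\big((Rv/\sqrt T)^{1/2}(\mathcal T_{R'}\sqrt D)^{1/2}\big)=O(\alpha)$ to $\Phi_R$. This proves the claim.

**Window selection.** Maintain a normalized buffer $M^\tau$ with momentum $1-1/\tau$ for each $\tau\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. At step $t$, for each $j\in J$, define

$$
\lambda_\tau=2v\sqrt{1/\tau+1/t},\qquad
A_\tau=\max_{\tau'\le\tau}\big(e_{2(j-1)}(M^\tau-M^{\tau'})-2\lambda_{\tau'}\big)_+ .
$$

Let $\hat\tau$ minimize $A_\tau+2\lambda_\tau$, and use $M_t^{(j)}=M^{\hat\tau}$ in the splice.

**Error bound.** Let $Z^\tau$ be the Gaussian part of $M^\tau$, and put $U=\max_\tau(\|Z^\tau\|_{\rm op}-\lambda_\tau)_+$. There are at most $T$ windows. By (8) and the Gaussian tail bound,

$$
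\mathbb EU\le T\nu\int_{2\sqrt n}^\infty e^{-u^2/2}\,du\le T\nu e^{-2n}\le\nu/T .
$$

Put $K_\tau=L_j\eta(\tau-1)+U$. As in B.3, $e_{j-1}(M^\tau-g_t)\le\lambda_\tau+K_\tau$. Since $\lambda_\tau$ decreases and $K_\tau$ increases in $\tau$, inequality (4) gives $A_\tau\le2K_\tau$. Hence, for every $\tau$,

$$
A_{\hat\tau}+2\lambda_{\hat\tau}\le2(\lambda_\tau+K_\tau).
$$

If $\hat\tau\ge\tau$, then (4) gives $u_{t,j}\le(A_{\hat\tau}+2\lambda_\tau)+(\lambda_\tau+K_\tau)$. If $\hat\tau<\tau$, then $u_{t,j}\le\lambda_{\hat\tau}+K_\tau$. In both cases,

$$
u_{t,j}\le5(\lambda_\tau+K_\tau).
$$

Apply this with the largest available window that does not exceed the value $\tau_j$ from B.4. That window is at least $\min\{\tau_j/2,T\}$. Therefore

$$
\frac1T\sum_t\mathbb Eu_{t,j}=O\big((\eta L_jv^2)^{1/3}+v/\sqrt T\big).
$$

This gives (9) up to a constant. Lemma B.3 and the calculation in B.4 finish the proof. $\square$

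### C.2 Proof of Proposition 4.5

Keep the parameters of B.4 and B.5. Write $R=2^K$, and for $j=2^k$ define

$$
\pi_j=\tfrac14\big[(k+1)^{-2}+(K-k+1)^{-2}\big].
$$

Then $\sum_{j\in J}\pi_j\le1$.

Replace buffer $j$ by a stored gradient. Starting at $t=1$, overwrite it every $\lceil\tau_j\rceil$ steps with a fresh full-batch release at the current iterate. This happens $m_j\le T/\tau_j+1$ times. Give each of these releases noise variance $\nu^2m_j/(\pi_jT)$, and make no other releases. The inverse variances sum to at most $T/\nu^2$, so the zCDP bound of B.5 still holds.

The lag of buffer $j$ is now a single gradient difference over at most $\lceil\tau_j\rceil-1$ steps. The two-point condition therefore gives

$$
\mathbb Eu_{t,j}\le(\eta L_jv^2)^{1/3}+\pi_j^{-1/2}\,v\,\big(\tau_j^{-1/2}+T^{-1/2}\big).
$$

Each summand of (9) grows by a factor of at most $\pi_j^{-1/2}\le2\min\{k+1,K-k+1\}$. The two nonzero sums in (9) are geometric in $k$, with ratios $2^{1-\theta/3}\ne1$ and $2$. Each is dominated by one endpoint, so these factors change it by $O_\theta(1)$. Lemmas B.2 and B.3 and the bound on $L$ use only the two-point condition. The rest of B.4 and B.5 applies unchanged. $\square$

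## D PROOF OF THEOREM 5.1

**Parameters.** Put $j=\lfloor\min\{r,R_*\}\rfloor\ge1$, $p=jn$, and $\lambda=\log(1/\delta)\ge8$. Define

$$
w=\Big\lfloor\frac\lambda{8\varepsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac1{12}\sqrt{p/\lambda}\Big\rfloor,\qquad a=\frac{Cmw}{2N},\qquad\mu=\Lambda j^{-\theta}.
$$

Both $w$ and $m$ are at least one, so

$$
\sqrt j\,y/768\le a\le\sqrt j\,y/192 .
$$

Since $\theta\ge1$, we have $jy\le\sqrt{\Lambda D}\le C$. Hence $mw\le N$ and $a\le C/2$.

**The loss.** Let $E$ be the $p$-dimensional space of matrices supported on the first $j$ rows. Records are elements $z\in E$ with $\|z\|_F\le C/2$. Set

$$
\ell(W;z)=h(W)-\langle z,W\rangle,\qquad
h(W)=\max_{V\in E,\ \|V\|_F\le a}\Big\{\langle V,W\rangle-\frac{\|V\|_F^2}{2\mu}\Big\}.
$$

The function $h$ is convex, and $\nabla h(W)$ is the Euclidean projection of $\mu W$ onto the ball of radius $a$ in $E$. Thus $\|\nabla\ell\|_F\le C$.

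Gradient differences lie in $E$ and have Frobenius norm at most $\mu\sqrt j\,\|X-Y\|_{\rm op}$. By (4), condition (5) holds at each index $i\le j$ with constant $\mu\sqrt{j/i}\le\Lambda i^{-\theta}$. For $i>j$ its left-hand side is zero. The operator–nuclear constant is at most $\mu j\le\Lambda$.

**The dataset.** Draw $P\in E$ with independent entries uniform on $[-1,1]$. Given $P$, draw $X_1,\dots,X_m\in E$ with independent $\pm1$ entries and mean $P$, and let $\bar X$ be their average. The dataset contains $w$ copies of each $CX_i/(2\sqrt p)$ and is padded with zeros.

Its mean is $\bar z=a\bar X/\sqrt p$, so $\|\bar z\|_F\le a$. Choosing $V=\bar z$ in the definition of $h$ shows that

$$
f(0)-\inf f\le\frac{a^2}{2\mu}\le\frac{j^{1+\theta}y^2}{\Lambda}\le D .
$$

Put $F=(\sqrt p/a)\nabla h(\widehat W)$. Then $F$ is a post-processing of the output, $\|F\|_F\le\sqrt p$, and

$$
\nabla f(\widehat W)=\frac a{\sqrt p}\,(F-\bar X). \tag{10}
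$$

**Fingerprinting identity.** For each entry $k$, differentiating the product likelihood gives

$$
\mathbb E\Big[F_k\sum_i(X_{i,k}-P_k)\ \Big|\ P\Big]=(1-P_k^2)\,\partial_{P_k}\mathbb E[F_k\mid P].
$$

Integrating by parts in $P_k$ and summing over $k$ yields

$$
\sum_{i=1}^m\mathbb E\langle F,X_i-P\rangle=2\,\mathbb E\langle F,P\rangle. \tag{11}
$$

**Privacy.** Resample $X_i$ given $P$, and let $F'$ be the resulting output. This takes at most $2w$ additions and removals. By group privacy, the two output laws are $(\lambda/4,\ 2w\delta^{3/4})$-indistinguishable for every fixed pair of datasets.

Given $P$, the matrix $F'$ is independent of $X_i$. Hoeffding's inequality then gives $\mathbb P(\langle F',X_i-P\rangle>u)\le e^{-u^2/(2p)}$. Also $\langle F,X_i-P\rangle\le2p$ always. Therefore

$$
\begin{aligned}
\mathbb E\langle F,X_i-P\rangle
&\le\int_0^{2p}\Big(\min\{1,e^{\lambda/4-u^2/(2p)}\}+2w\delta^{3/4}\Big)\,du\\
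&\le\sqrt{p\lambda/2}+\sqrt{\pi p/2}+4pw\delta^{3/4}.
\end{aligned}
$$

The sum over $i$ is at most $2m\sqrt{p\lambda}+4pN^{-1/2}\le p/3$. By (11), $\mathbb E\langle F,P\rangle\le p/6$. Since $\mathbb E\langle\bar X,P\rangle=p/3$, we obtain

$$
\mathbb E\langle\bar X-F,P\rangle\ge p/6. \tag{12}
$$

**Nuclear-norm error.** The entries of $P$ are independent, symmetric and bounded by one. The contraction principle and comparison with a Gaussian matrix give $\mathbb E\|P\|_{\rm op}\le\sqrt{\pi/2}\cdot2\sqrt n\le3\sqrt n$. By Markov's inequality, $\|P\|_{\rm op}>72\sqrt n$ has probability at most $1/24$.

The inner product in (12) never exceeds $2p$. Operator–nuclear duality therefore gives

$$
\frac p6\le72\sqrt n\;\mathbb E\|\bar X-F\|_*+\frac p{12}.
$$

By (10),

$$
\mathbb E\|\nabla f(\widehat W)\|_*\ge\frac{a\sqrt j}{864}\ge10^{-6}\,jy .
$$

Some dataset attains this average, and $j\ge\frac12\min\{r,R_*\}$. $\square$
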